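# Gaussian equivalence for noninteractive local differential privacy, with matching bounds on Bayesian CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that noninteractive local differential privacy (LDP) is equivalent to observing a mean embedding of the data distribution in Gaussian noise. Heterogeneous privacy levels enter through the single number $\Lambda=\sum_i\tanh^2(\varepsilon_i/2)$, and no assumption is made on the model class or the data domain. For any prior and any loss with $N$ possible decisions, the optimal private risk lies between the Gaussian risks at budgets $(1\pm\eta)\Lambda$, up to a multiplicative factor $N^{O(\max_i\varepsilon_i/\eta)}$. This gives matching bounds on Bayesian conditional value-at-risk (CVaR) arbitrarily far into the tail. For unrestricted decisions, private protocols and Gaussian mechanisms simulate each other with constant overhead and nearly exponentially small error. At high privacy the overhead for simulating a Gaussian mechanism is $\pi/2$, which is optimal. Consequently, $\sum_i\varepsilon_i^2$ measures the value of a population for every noninteractive task, up to a universal constant.

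## I. Introduction

Under local differential privacy, each user randomizes a data point before releasing it [2], [3]. User $i$ has a privacy level $\varepsilon_i$, and the analyst chooses the channels and a decision rule. A protocol is noninteractive if all channels are fixed before any report is seen.

In many solved problems, the privacy levels appear only through $\sum_i\varepsilon_i^2$. Aliakbarpour et al. [4] prove this for high-probability mean estimation. Bongole, Zamani, Oechtering, and Skoglund [1] find the same quantity in lower bounds on prior-predictive CVaR. Their private bounds are their Gaussian bounds with the sample size replaced by a cumulative privacy budget. They leave open matching upper bounds and the treatment of nonuniform and continuous priors.

This raises a general question: is every locally private experiment a Gaussian experiment whose signal strength is the cumulative budget? The published general comparisons do not answer it. The equivalence with statistical queries [2] loses polynomial factors. Sharper results concern particular tasks, such as linear queries [5], two-party communication problems [6], and regular parametric models [7], [8].

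We answer the question for noninteractive protocols, the setting of the mean-estimation problems in [1], [4]. The classical central limit theorem is not enough for this purpose. The dimension may far exceed the number of users, each user may have a different channel, and the probabilities relevant to CVaR may be exponentially small.

We use two arguments. The first replaces the minimum in the Bayes risk by a power mean of negative order, after which users can be exchanged for Gaussian observations one at a time without accumulating error. The second constructs simulations from a bounded decoder that is exactly unbiased under Gaussian noise of random variance.

### A. Contributions

1. **Risk equivalence with the exact constant.** Theorem III.1 identifies the Gaussian budget of a private population to first order at high privacy. It is uniform over priors, losses, domains, and population sizes.

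2. **Simulation for every task.** Theorem IV.1 gives constant-overhead simulations in both directions, with no restriction on the decisions. It follows that any population can replace any other whose budget is smaller by a universal factor.

3. **Sharpness.** Proposition IV.3 shows that each direction of simulation must lose at least $\pi/2$. It also shows that the exact constant in Theorem III.1 requires some restriction on the decision problem.

4. **Matching CVaR bounds for arbitrary priors.** Corollary V.1 bounds the optimal private CVaR above and below by its Gaussian counterpart.

Section II defines the experiments, and Sections III–V state the results. Sections VI and VII cover earlier work and limitations. The proofs are in the appendices.

## II. Private and Gaussian Experiments

This section defines the two kinds of experiment and the criteria used to compare them.

### A. Notation

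We write $Pf=\int f\,dP$, $|m|$ for the mass of a measure $m$, and $\|\cdot\|_r$ for an $L^r$ norm. The standard Gaussian law in finite or countable dimension is $\gamma$. The constants $c,C$ are absolute, $C_\eta$ depends only on $\eta$, and their values may change between occurrences.

### B. Noninteractive protocols

Users $1,\dots,n$ hold independent samples from an unknown law $P$ on a measurable space $\mathcal X$. An *$\boldsymbol\varepsilon$-protocol* assigns to user $i$ a channel $W_i$ with standard Borel output such that
$$W_i(\cdot\mid x)\le e^{\varepsilon_i}W_i(\cdot\mid x')\qquad\text{for all }x,x'.$$
The analyst observes all $n$ outputs. Define
$$\theta_i=\tanh(\varepsilon_i/2),\qquad \theta=\max_i\theta_i,\qquad \Lambda=\sum_{i=1}^n\theta_i^2 .$$
A random sign with conditional mean $\theta_i\phi(x)$, where $|\phi|\le1$, is an admissible report for user $i$. If all $\varepsilon_i\le1$, then $\Lambda\asymp\sum_i\varepsilon_i^2$.

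### C. Gaussian mechanisms

Let $\Phi$ map $\mathcal X$ into a separable Hilbert space. The associated Gaussian mechanism releases
$$Y=P\Phi+G,$$
where $G$ has independent standard normal coordinates in an orthonormal basis. It involves no users and no sampling error.

**Definition II.1 (Ball and box mechanisms).** A *ball mechanism* of budget $\tau$ satisfies $\sup_x\|\Phi(x)\|^2\le\tau$. A *box mechanism* of budget $\tau$ has the form
$$\Phi(x)=(\phi_z(x))_z\in L^2(m),\qquad |\phi_z(x)|\le1,\qquad |m|\le\tau .$$

When $m$ has atoms of masses $\tau_j$, a box mechanism answers the bounded queries $P\phi_j$ with independent noises of variances $1/\tau_j$. Every box mechanism is a ball mechanism.

Protocols and mechanisms may depend on a public random seed. Constructions are applied to each value of the seed separately.

### D. Bayesian criteria

Fix a prior $\mu$ on laws $P$, a decision set $\mathcal D$, and a bounded loss $\ell(P,d)\ge0$. Let
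$$\mathsf R^{\rm LDP}(\boldsymbol\varepsilon),\qquad \mathsf R^{\rm box}(\tau),\qquad \mathsf R^{\rm ball}(\tau)$$
be the infima of the expected loss over experiments of the indicated kind and over decision rules. Define $\mathfrak C_\alpha^{\rm LDP}$, $\mathfrak C_\alpha^{\rm box}$, and $\mathfrak C_\alpha^{\rm ball}$ likewise for the prior-predictive CVaR [1], [9],
$$\operatorname{CVaR}_\alpha(\ell)=\inf_{s\ge0}\Big\{s+\frac{\mathbb E(\ell-s)_+}{1-\alpha}\Big\}.\tag{1}$$

The two Gaussian classes are close:
$$\mathsf R^{\rm ball}(\tau)\le\mathsf R^{\rm box}(\tau)\le\mathsf R^{\rm ball}(2\tau/\pi).\tag{2}$$
The second inequality is the usual $\pi/2$ rounding argument [10]. After adding a coordinate, write the ball embedding as $\sqrt{2\tau/\pi}\,u$ with $\|u(x)\|=1$. Take $m=\tau\gamma$ and $\phi_z(x)=\operatorname{sgn}\langle z,u(x)\rangle$. Projecting this box mechanism on the orthonormal functions $z_k/\sqrt\tau$ reproduces the ball mechanism.

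## III. Risk Equivalence

This section compares optimal risks. The next theorem shows that a user at level $\varepsilon_i$ is worth a box budget of $\tanh^2(\varepsilon_i/2)$.

**Theorem III.1 (Risk equivalence).** *There is an absolute constant $C$ with the following property. Suppose that $\Lambda\ge1$ and $C\theta\le\eta\le1/2$. For every prior and every bounded nonnegative loss with $2\le N=|\mathcal D|<\infty$,*
$$\Gamma^{-1}\,\mathsf R^{\rm box}\big((1+\eta)\Lambda\big)\le\mathsf R^{\rm LDP}(\boldsymbol\varepsilon)\le\Gamma\,\mathsf R^{\rm box}\big((1-\eta)\Lambda\big),\qquad \Gamma=N^{C\theta/\eta}.\tag{3}$$
*If instead $\ell(P,d)=\|U(P)-d\|^2$, where $U$ is a bounded map into a separable Hilbert space and $d$ is unrestricted, then (3) holds with $\Gamma=e^{4\theta/\eta}$.*

**Remark III.2 (Uniformity).** If $\theta\log N\to0$, take $\eta=\sqrt{\theta\log N}$. Then $\eta\to0$ and $\Gamma\to1$, however $n$, the domain, and the prior vary. Since $\Gamma$ is multiplicative, (3) remains informative for exponentially small risks. By (2), ball mechanisms determine the required budget within a factor $\pi/2$.

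**Remark III.3 (Minimax risk).** The public seed makes the set of attainable risk vectors convex. Maximizing over priors therefore gives (3) for minimax risks over any finite model class, with no dependence on its size.

## IV. Simulation for Arbitrary Tasks

This section removes the restriction on the decisions. One experiment *$\delta$-simulates* another if a fixed randomized function of its output is within total variation $\delta$ of the other's output, for every law $P$ on $\mathcal X$. Such a simulation transfers all priors, losses, and decision rules at once.

**Theorem IV.1 (Mutual simulation).** *For each $\eta\in(0,1]$ there are $\varepsilon_\eta>0$ and $C_\eta<\infty$ such that the following hold whenever $\max_i\varepsilon_i\le\varepsilon_\eta$ and $\delta\in(0,1)$.*

*(a) Every ball mechanism of budget $\tau$ is $\delta$-simulated by an $\boldsymbol\varepsilon$-protocol with one-bit reports, provided that*
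$$\Lambda\ge(1+\eta)\frac\pi2\,\tau+C_\eta\log^{1+\eta}(e/\delta).$$

*(b) Every $\boldsymbol\varepsilon$-protocol is $\delta$-simulated by a box mechanism of budget $\tau$, provided that*
$$\tau\ge(1+\eta)\,2\pi\,\Lambda+C_\eta\log^{1+\eta}(e/\delta).$$

*Under the weaker assumption $\max_i\varepsilon_i\le1$, both statements hold with their leading constants replaced by $C_\eta$.*

Applying (b) and then (a), each with error $\delta/2$ and a smaller $\eta$, compares two populations directly.

**Corollary IV.2 (Exchange of populations).** *Let two populations have privacy levels at most $1$ and budgets $\Lambda$ and $\widetilde\Lambda$. If*
$$\widetilde\Lambda\ge C_\eta\Lambda+C_\eta\log^{1+\eta}(e/\delta),$$
*then every protocol on the first is $\delta$-simulated by a protocol on the second. If all levels are small enough in terms of $\eta$, the coefficient of $\Lambda$ may be taken to be $(1+\eta)\pi^2$.*

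For example, a task solved by $n$ users at level $\varepsilon\le1$ is solved by $O(n\varepsilon^2+\log^2(e/\delta))$ users at level $1$, with failure probability larger by at most $\delta$. Upper and lower bounds proved at one privacy level thus transfer to all homogeneous and heterogeneous levels.

The next result shows that a constant overhead is unavoidable.

**Proposition IV.3 (Sharpness).** *Neither leading constant in Theorem IV.1 can be replaced by a number smaller than $\pi/2$. In particular, the constant in (a) is optimal. For general losses, the factor $\Gamma$ in (3) cannot be replaced by a function of $\theta$ and $\eta$ alone.*

## V. Matching Bounds on Bayesian CVaR

This section applies the two theorems to the hinge losses in (1). A multiplicative error in the hinge risk changes only the tail level, so Theorem III.1 gives a comparison with no additive term.

**Corollary V.1 (Bayesian CVaR for every prior).** *Fix a prior, a loss with $0\le\ell\le\ell_{\max}$, and $\alpha\in(0,1)$.*

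*(i) In the finite-decision setting of Theorem III.1, put $1-\alpha_-=\Gamma(1-\alpha)$ and $1-\alpha_+=(1-\alpha)/\Gamma$. If $\alpha_->0$, then*
$$\mathfrak C^{\rm box}_{\alpha_-}\big((1+\eta)\Lambda\big)\le\mathfrak C^{\rm LDP}_\alpha(\boldsymbol\varepsilon)\le\mathfrak C^{\rm box}_{\alpha_+}\big((1-\eta)\Lambda\big).$$

*(ii) For any decision space, $\eta\in(0,1]$, and $\max_i\varepsilon_i\le1$,*
$$\mathfrak C^{\rm ball}_\alpha(C_\eta\Lambda)-e_\Lambda\le\mathfrak C^{\rm LDP}_\alpha(\boldsymbol\varepsilon)\le\mathfrak C^{\rm ball}_\alpha(\Lambda/C_\eta)+e_\Lambda,$$
*where $e_\Lambda=\frac{\ell_{\max}}{1-\alpha}\exp\big(1-(\Lambda/C_\eta)^{1/(1+\eta)}\big)$.*

**Remark V.2 (Two-point priors).** For two laws $P_\pm$ at total variation distance $d_{\rm TV}$, every ball mechanism has $\|P_+\Phi-P_-\Phi\|\le2\sqrt\tau\,d_{\rm TV}$. One sign query attains equality. The Gaussian problem therefore consists of a single observation from $\mathcal N(\pm\sqrt\tau\,d_{\rm TV},1)$.

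For $P_\pm=\mathcal N(\pm\Delta,\sigma^2)$ with $\Delta\ll\sigma$ and small privacy levels, its error exponent at $\tau=\Lambda$ is approximately $\frac1{4\pi}\frac{\Delta^2}{\sigma^2}\sum_i\varepsilon_i^2$. The exponent in the corresponding bound of [1] has $32$ in place of $1/(4\pi)$.

## VI. Relation to Prior Work

This section compares the results with the closest ones in the literature and identifies the ideas borrowed in the proofs.

| Work | Tasks | Protocols | Precision |
|---|---|---|---|
| Kasiviswanathan et al. [2] | General | Noninteractive and adaptive | Polynomial factors |
| Edmonds et al. [5] | Linear queries, agnostic learning | Noninteractive | Logarithmic factors |
| Joseph et al. [6] | Two-party problems | Sequential | Constant factors |
| Steinberger [7]; Kalinin–Steinberger [8] | Regular parametric estimation | Sequential | Asymptotically exact |
| Aliakbarpour et al. [4] | Mean estimation | Heterogeneous, noninteractive | Constant factors |
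| Bongole et al. [1] | Bayesian CVaR | Heterogeneous, sequential | Lower bounds |
| **This paper** | **General** | **Heterogeneous, noninteractive** | **Constant factors; exact as $\theta\log N\to0$** |

### A. Structure of locally private experiments

The closest antecedent is the theorem of Edmonds, Nikolov, and Ullman [5] that factorization mechanisms are nearly optimal for linear queries. Theorem IV.1 shows that a noisy Euclidean embedding, followed by unrestricted processing, is optimal for every task. Joseph, Mao, and Roth [6] prove $\varepsilon^{-2}$ scaling for sequential protocols when each user holds one of two inputs to a communication problem.

Le Cam equivalence with white noise, as in [11], normally requires smoothness of the model. Here the privacy constraint and a slack in the budget take its place.

### B. Comparison of channels

Replacing observations one at a time is standard for the less-noisy order [12]. It also underlies channel universality for mutual information [13]. The squared-error case of Theorem III.1 is close to these arguments. The power mean used for general losses is a form of Sibson's information of negative order [14]. Its role here is to turn a comparison of quadratic gains into a multiplicative comparison of arbitrary risks.

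### C. Simulation tools

Lemma A.1 is related to the staircase form of private channels [15]. Reducing a report to one bit with public candidates goes back to [16], and reporting the sign of a random projection is the basis of the Euclidean mechanism of [3]. Lemma B.1 is a nonadaptive Gaussian analogue of a Bernoulli factory [17]. Hermite expansions are a standard tool for $\chi^2$ central limit theorems [18].

## VII. Discussion

This section explains how the results can be used and where they stop.

### A. Use of the equivalence

A lower bound for all Gaussian embeddings gives a private lower bound, and a single good embedding gives a private protocol. Neither step requires an analysis of private channels or of sampling error. Finding the best embedding remains specific to the problem.

### B. Limitations and extensions

The results concern noninteractive protocols with public randomness, so they do not cover the adaptive bandit problem of [1]. No computational efficiency is claimed. The best constant in Theorem IV.1(b) lies between $\pi/2$ and $2\pi$ and is not determined here. We also do not know whether $\log^{1+\eta}(e/\delta)$ can be replaced by $\log(e/\delta)$ in that theorem.

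## VIII. Conclusion

A noninteractive private population acts as a Gaussian mechanism with budget $\sum_i\tanh^2(\varepsilon_i/2)$. The correspondence holds up to universal constants for all tasks. At high privacy it is exact to first order for squared error and for decision sets with $\theta\log N\to0$. It yields matching bounds on Bayesian CVaR under any prior.

## Appendix A. Proof of the Risk Equivalence

This appendix proves Theorem III.1 after two elementary lemmas. From now on, users are ordered so that $\theta_1\ge\dots\ge\theta_n$.

**Lemma A.1 (Normal form).** *An $\varepsilon_i$-LDP channel can be written as*
$$W_i(dz\mid x)=(1+\theta_i\phi_z(x))\,m_i(dz),\qquad |\phi|\le1,\qquad \frac1{1+\theta_i}\le|m_i|\le\frac1{1-\theta_i}.$$

*Proof.* Let $m_0$ be the largest measure dominated by every $W_i(\cdot\mid x)$. Each measure $e^{-\varepsilon_i}W_i(\cdot\mid x)$ is such a lower bound, so $m_0\le W_i(\cdot\mid x)\le e^{\varepsilon_i}m_0$. With respect to $m_i=\frac12(1+e^{\varepsilon_i})m_0$, the densities lie in $[1-\theta_i,1+\theta_i]$. Integration gives the bounds on the mass. ∎

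**Lemma A.2 (Virtual users).** *Let $\kappa\in(0,1)$. For each $i>k_0$, create $K_i$ virtual users of level $\varepsilon_i$, where the $K_i$ are independent binomial or Poisson variables of mean $1-\kappa$. With probability at least $1-e^{-\kappa k_0}$, the virtual users can be assigned to distinct real users of at least the same level.*

*Proof.* We have $\mathbb Ee^{\kappa(K_i-1)}\le\exp((1-\kappa)(e^\kappa-1)-\kappa)\le1$. By the maximal inequality for nonnegative supermartingales, with the stated probability $\sum_{k_0<i\le j}K_i\le j$ for all $j$. The $r$th virtual user then has index at least $r$ and can be assigned to real user $r$. ∎

We say in this case that the virtual users *fit*.

*Proof of Theorem III.1.* Put $p=c\eta/\theta$ with $c$ sufficiently small. The hypothesis $\eta\ge C\theta$ ensures that $p\ge1$.

**1) Smooth the minimum.** For a finite measure $\nu$ on models, let
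$$r_d=\int\ell(P,d)\,\nu(dP),\qquad \Psi(\nu)=\Big(\sum_dr_d^{-p}\Big)^{-1/p},$$
with $\Psi(\nu)=0$ if some $r_d=0$. For an experiment $E$ with densities $f(y\mid P)$ with respect to $\rho$, define
$$V_\nu(E)=\int\Psi\big(f(y\mid\cdot)\,\nu\big)\,\rho(dy).$$
The Bayes risk $R(E)$ is the same integral with $\nu=\mu$ and $\min_dr_d$ in place of $\Psi$. Hence
$$N^{-1/p}R(E)\le V_\mu(E)\le R(E).\tag{4}$$

Since $\Psi$ is concave and homogeneous, $V_\nu(E)\le\Psi(\nu)$. For experiments that are independent given $P$,
$$V_\mu(E\otimes E')=\int V_{f'(y'\mid\cdot)\mu}(E)\,\rho'(dy').$$
Suppose that $V_\nu(E_j)\le V_\nu(E'_j)+e_j\Psi(\nu)$ for all $\nu$ and $j$, with $e_j\ge0$. Replacing one factor at a time gives
$$V_\mu\Big(\bigotimes_jE_j\Big)\le V_\mu\Big(\bigotimes_jE'_j\Big)+\Psi(\mu)\sum_je_j.\tag{5}$$

**2) Express the gain from one observation.** Fix $\nu$ with all $r_d>0$, since otherwise every $V_\nu(E)$ vanishes. Define probability weights $\lambda_d\propto r_d^{-p}$ and probability measures $\nu_d=\ell(\cdot,d)\nu/r_d$. Put
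$$f_d(y)=\int f(y\mid P)\,\nu_d(dP),\qquad \bar f=\sum_d\lambda_df_d,\qquad M=\Big(\sum_d\lambda_df_d^{-p}\Big)^{-1/p}.$$
Then $V_\nu(E)=\Psi(\nu)(1-J(E))$, where $J(E)=\int(\bar f-M)\,d\rho$.

Let $\varphi(x)=x-1+(x^{-p}-1)/p$. Because $\sum_d\lambda_d(f_d/M)^{-p}=1$, we have $\bar f-M=M\sum_d\lambda_d\varphi(f_d/M)$. Also $\varphi(1)=\varphi'(1)=0$ and $\varphi''(x)=(p+1)x^{-p-2}$. Taylor's theorem therefore gives
$$\bar f-M=\frac{p+1}2\sum_d\lambda_d\frac{(f_d-M)^2}{w_d},\qquad |\log w_d|\le(p+3)\big(|\log f_d|+|\log M|\big).\tag{6}$$

For an embedding $\Phi$, write
$$v_d=\int P\Phi\,\nu_d(dP),\qquad a_d=v_d-\sum_{d'}\lambda_{d'}v_{d'},\qquad \Sigma(\Phi)=\sum_d\lambda_d\|a_d\|^2.$$

**3) Compute the gain of a private channel.** In the normal form of Lemma A.1, $f_d$ and $M$ lie in $[1-\theta,1+\theta]$, so $w_d=1+O(p\theta)$. Moreover,
$$\sum_d\lambda_d(f_d-M)^2=\sum_d\lambda_d(f_d-\bar f)^2+(\bar f-M)^2.$$
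Since $0\le\bar f-M\le2\theta$, the last term contributes $O(p\theta)(\bar f-M)$ to (6) and can be moved to the left. Integration gives
$$J(W_i)=(1+O(p\theta))\,\frac{p+1}2\,\theta_i^2\,\Sigma(\phi),\tag{7}$$
where $\phi$ is regarded as an embedding in $L^2(m_i)$.

**4) Compute the gain of a Gaussian observation.** Let $E_\Phi$ be a Gaussian mechanism with $\sup_x\|\Phi(x)\|\le s$, where $ps$ is below a small absolute constant. We claim that
$$(1-Cps)\frac{p+1}2\Sigma(\Phi)\le J(E_\Phi)\le\frac{p+1}2\Sigma(\Phi)+Cp^2s^3.\tag{8}$$

Take $\rho=\gamma$ and $f(y\mid P)=\exp(\langle P\Phi,y\rangle-\|P\Phi\|^2/2)$. Jensen's inequality gives $\int f_d^{\pm1/s}d\gamma\le e$. Since $1/s\ge p$, it also gives $M^{\pm1/s}\le\sum_d\lambda_df_d^{\pm1/s}$. Thus $e^{|\log f_d|/s}$ and $e^{|\log M|/s}$ have integrals at most $2e$. Together with (6), this implies
$$\|w_d^{\pm1}-1\|_4\le Cps,\qquad \|f_d-1\|_8+\|M-1\|_8\le Cs.\tag{9}$$

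For the lower bound, $\sum_d\lambda_da_d=0$ yields
$$\Sigma(\Phi)=\sum_d\lambda_d\int(f_d-M)\langle a_d,y\rangle\,d\gamma.$$
By Cauchy–Schwarz, (6), and (9),
$$\Sigma(\Phi)^2\le\frac{2J(E_\Phi)}{p+1}\sum_d\lambda_d\int w_d\langle a_d,y\rangle^2d\gamma\le\frac{2J(E_\Phi)}{p+1}(1+Cps)\Sigma(\Phi).$$

For the upper bound, (6) and (9) give $\|\bar f-M\|_2\le Cps^2$. Minkowski's inequality gives
$$\|f_d-1-\langle v_d,y\rangle\|_2\le(e^{s^2}-1-s^2)^{1/2}\le s^2.$$
Hence $\|f_d-M\|_2^2\le\|a_d\|^2+Cps^3$. By (9), dividing the integrand by $w_d$ changes the integral by at most $Cps^3$. This proves (8).

**5) Lower bound the private risk.** A public seed only averages Bayes risks, so fix the channels $W_i$. Let $E_i$ be the box mechanism with the queries of Lemma A.1 and measure $(1+\eta/2)\theta_i^2m_i$. Its embedding has norm at most $2\theta$.

By (7), (8), and $p\theta=c\eta$, we have $J(E_i)\ge J(W_i)$ for every $\nu$. The product of the $E_i$ is a box mechanism of budget at most $(1+\eta/2)\Lambda/(1-\theta)\le(1+\eta)\Lambda$. Equations (4) and (5) give
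$$R\Big(\bigotimes_iW_i\Big)\ge V_\mu\Big(\bigotimes_iW_i\Big)\ge V_\mu\Big(\bigotimes_iE_i\Big)\ge N^{-1/p}\,\mathsf R^{\rm box}((1+\eta)\Lambda).$$

**6) Upper bound the private risk.** Fix a box mechanism $E$ with queries $\phi_z$ and measure $\tau m$, where $\tau=(1-\eta)\Lambda$. By adding zero queries, assume $|m|=1$. Put $\kappa=\eta/4$ and $k_0=\lceil1/\theta\rceil$.

For each $i>k_0$, create $k$ slots, each independently active with probability $(1-\kappa)/k$. An active slot is a virtual user who reports $z\sim m$ and a sign with conditional mean $\theta_i\phi_z(x)$. By (7), the gain of the slot is at least
$$\frac{(1-2\kappa)\theta_i^2}{k}\,\frac{p+1}2\,\Sigma(\phi).$$
By (8), the box mechanism with measure $(1-2\kappa)\theta_i^2m/k$ has at most this gain plus $O(k^{-3/2})$, uniformly in $\nu$.

The product of these Gaussian pieces is equivalent to the box mechanism with measure $\tau'm$, where
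$$\tau'=(1-2\kappa)\sum_{i>k_0}\theta_i^2\ge(1-2\kappa)(\Lambda-2\theta)\ge\tau.$$
Thus (4) and (5) bound the Bayes risk of the virtual experiment by $N^{1/p}R(E)+o(1)$ as $k\to\infty$.

Every activation pattern that fits defines an $\boldsymbol\varepsilon$-protocol. By Lemma A.2 and nonnegativity of the loss, the virtual risk is at least $(1-e^{-\kappa/\theta})\mathsf R^{\rm LDP}(\boldsymbol\varepsilon)$. Since $(1-e^{-x})^{-1}\le e^{1/x}$,
$$\mathsf R^{\rm LDP}(\boldsymbol\varepsilon)\le e^{4\theta/\eta}N^{1/p}R(E).$$
Taking the infimum over $E$ completes the proof of (3).

**7) Treat squared error.** Use $\Psi(\nu)=\min_d\int\|U-d\|^2d\nu$, so that $V_\mu(E)=R(E)$ and (5) still holds. For a probability measure $\nu$, put $\bar f=\int f(\cdot\mid P)\nu(dP)$. Then
$$\Psi(\nu)-V_\nu(E)=\int\frac{\|\operatorname{Cov}_\nu(U,f(y\mid\cdot))\|^2}{\bar f(y)}\,\rho(dy).$$
Now let $\Sigma(\Phi)$ be the squared Hilbert–Schmidt norm of $\operatorname{Cov}_\nu(U,P\Phi)$. For a private channel, the displayed gain is $(1+O(\theta))\theta_i^2\Sigma(\phi)$.

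For a Gaussian observation, $\operatorname{Cov}(Y)\preceq(1+s^2)I$, so a linear estimator gains at least $\Sigma(\Phi)/(1+s^2)$. In the other direction, the expansion of $f$ in Step 4 and Cauchy–Schwarz show that $\operatorname{Cov}_\nu(U,f(y\mid\cdot))$ equals $\operatorname{Cov}_\nu(U,P\Phi)y$ up to an $L^4$ error $Cs^2\Psi(\nu)^{1/2}$. Since $\|1/\bar f-1\|_2\le Cs$, the gain is at most $\Sigma(\Phi)+Cs^3\Psi(\nu)$.

Steps 5 and 6 now apply without the factor $N^{1/p}$. ∎

## Appendix B. Bounded Unbiased Decoders

This appendix constructs the decoder used in both simulations. Fix $\eta\in(0,1]$, and put $\beta=1/(1+\eta)$ and $\kappa=\eta/10$. Call $V$ *light* if $\mathbb E\exp((|V|/C_\eta)^\beta)\le2$ for some $C_\eta$. A sum of a bounded or Poisson number of independent copies of a light variable is light, by subadditivity of $x^\beta$.

We use two published facts.

- For independent light variables and $r\ge1$, the moment form of [19, Theorem 3.1] gives
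$$\Big\|\sum_iw_i(V_i-\mathbb EV_i)\Big\|_r\le C_\eta\big(\sqrt r\,\|w\|_2+r^{1/\beta}\|w\|_\infty\big).\tag{10}$$
For subexponential variables, this holds with $\beta=1$.

- For every $\omega'<1$, the Gevrey class of order $1/\omega'$ contains compactly supported cutoffs and is closed under multiplication by analytic functions. Its compactly supported members have Fourier transforms of order $e^{-a|\xi|^{\omega'}}$ for some $a>0$ [20, Chapter 1].

In the next lemma, $G$ is a standard normal variable independent of $(T,F)$.

**Lemma B.1 (Decoders).**

*(i) Let $g$ be real analytic near a compact interval $I$. There is a random pair $(T,F)$, with $T\ge0$ light and $F$ a uniformly bounded function, such that $\mathbb EF(\sqrt T\,s+G)=g(s)$ for $s\in I$. The constants may depend on $g$ and $I$.*

*(ii) There are $s_0>0$ and a random pair $(T,F)$, with $T\ge0$ light, $F$ odd, and $|F|\le1$, such that*
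$$\mathbb ET\le(1+\kappa)\frac\pi2,\qquad \mathbb EF(\sqrt T\,s+G)=s\quad\text{for }|s|\le s_0.$$

*Proof.* Let $\omega=2/(2+\eta)$. For $g(s)=\int e^{i\xi s}\hat g(\xi)\,d\xi$, define
$$\|g\|_*=\int|\hat g(\xi)|\,e^{2(1+|\xi|)^\omega}d\xi.$$
This norm is submultiplicative. After multiplication by a Gevrey cutoff equal to one on $I$, the function in (i) has finite norm.

Set $T=(1+|\xi|)^{2-\omega}$. Draw $\xi$ with density $|\hat g(\xi)|e^{\xi^2/(2T)}/B$, where $B$ normalizes the density, and put
$$F(y)=B\cos\big(\xi y/\sqrt T+\arg\hat g(\xi)\big).$$
Averaging over $G$ multiplies the cosine by $e^{-\xi^2/(2T)}$, so Fourier inversion gives the identity in (i). Both $\xi^2/(2T)$ and $T^\beta$ are at most $(1+|\xi|)^\omega$. Therefore
$$B\,\mathbb Ee^{T^\beta}\le\|g\|_*,\tag{11}$$
and $T$ is light.

For (ii), let $T_0=\pi/(2(1-\kappa)^2)$. The entire function
$$g_0(s)=s-(1-\kappa)\,\mathbb E\operatorname{sgn}(\sqrt{T_0}\,s+G)$$
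is $O(s^3)$ at zero. Choose a real $h$ with $\|h\|_*<\infty$ and $h(s)=s$ on $[-1,1]$. Submultiplicativity gives $\|g_0(s_0h)\|_*\le C_\eta s_0^3$ for $s_0\le1$.

Apply the construction above to $g_0(s_0h)$, obtaining $(T_1,F_1)$ and $B$. By (11), both $B$ and $B\,\mathbb ET_1$ are at most $C_\eta s_0^3$. For $s_0$ small enough that $B\le\kappa$, set
$$(T,F)=\begin{cases}(T_0,\operatorname{sgn})&\text{with probability }1-\kappa,\\ (T_1/s_0^2,\ F_1/B)&\text{with probability }B,\\ (0,0)&\text{otherwise.}\end{cases}$$
The required identity holds for $|s|\le s_0$. Also $\mathbb ET\le\pi/(2(1-\kappa))+C_\eta s_0$. Running the construction with $\kappa/2$ in place of $\kappa$ and decreasing $s_0$ gives the stated bound on $\mathbb ET$. Finally, replacing $F$ by its odd part preserves the identity. ∎

For the pair in (ii), write $b(t)=\int F(t+y)\,\gamma(dy)=\sum_{k\ge1}b_kt^k$. The derivatives of $b$ satisfy $|b^{(k)}|\le\sqrt{k!}$, and $T$ has all moments. Differentiating $\mathbb E\,b(\sqrt T\,s)=s$ at zero gives
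$$\mathbb E\big[T^{k/2}b_k\big]=\mathbf 1\{k=1\}\qquad\text{for all }k\ge1.\tag{12}$$

## Appendix C. Proof of the Simulation Theorem

This appendix proves the two parts of Theorem IV.1, with $\beta$ and $\kappa$ as in Appendix B.

### A. Simulating a Gaussian mechanism

*Proof of Theorem IV.1(a).* It suffices to treat $\theta$ small in terms of $\eta$. The case $\varepsilon_i\le1$ follows by multiplying every $\theta_i$ by a small constant. After adding a coordinate, write $\Phi=\sqrt\tau\,u$ with $\|u(x)\|=1$. The target is $v+G$, where $v=\sqrt\tau\,Pu$.

**1) Define the protocol.** Let $r$ be a sufficiently large multiple of $\log(e/\delta)$, depending on $\eta$, and put $k_0=\lceil r/\kappa\rceil$. Create Poisson virtual users as in Lemma A.2, and let
$$\Lambda'=(1-\kappa)\sum_{i>k_0}\theta_i^2.$$
By the hypothesis, we may assume $\Lambda'\ge(1-\kappa)(1+\eta)\pi\tau/2$, and that $\Lambda'/r^{1+\eta}$ exceeds any required constant depending on $\eta$.

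Write $\vartheta_j$ for the parameter $\theta_i$ of virtual user $j$. Give this user an independent pair $(T_j,F_j)$ from Lemma B.1(ii). We call the Poisson counts and these pairs the *design*.

User $j$ also receives a public vector $G_j\sim\gamma$ and reports a sign $Z_j$ with conditional mean $\vartheta_jF_j(\langle G_j,u(x)\rangle)$. Put
$$U_j=Z_jG_j,\qquad a_j=\frac{\vartheta_j\sqrt{\tau T_j}}{\Lambda'},\qquad A^2=\sum_ja_j^2,\qquad D=\Big|\sum_j\vartheta_ja_jb_{j,1}-\sqrt\tau\Big|,$$
where $b_j(t)=\sum_kb_{j,k}t^k$ is the Gaussian smoothing of $F_j$.

Let $\mathcal G$ be the event that the virtual users fit, $A^2\le1-\kappa$, and $D\le\kappa\sqrt r/20$. This event depends only on the design. On $\mathcal G$, collect the reports and output
$$S=\sum_ja_jU_j+\sqrt{1-A^2}\,G_0,$$
with $G_0\sim\gamma$ independent. Off $\mathcal G$, query nobody and output $G_0$. The protocol is noninteractive.

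**2) Control the design.** We have $\mathbb EA^2=\tau\,\mathbb ET/\Lambda'\le1-2\kappa$. By (12), the sum in the definition of $D$ has mean $\sqrt\tau$.

Apply (10) with weights $\theta_i^2$ to the compound Poisson sums of $T$ and of $\sqrt T\,b_1$. The latter are subexponential because $\beta\ge1/2$. Using $\tau\le\Lambda'$ and $r\le\Lambda'$, we obtain
$$\|A^2-\mathbb EA^2\|_r\le C_\eta\frac{\sqrt{r\Lambda'}+r^{1+\eta}}{\Lambda'}\le\frac\kappa e,\qquad \|D\|_q\le C_\eta\theta\sqrt q\quad(1\le q\le r).\tag{13}$$
For small $\theta$, Markov's inequality and Lemma A.2 give $\mathbb P(\mathcal G^c)\le3e^{-r}$.

**3) Match all Hermite coefficients.** For $q\in L^2(\gamma)$, write
$$\int e^{\langle\zeta,y\rangle-\|\zeta\|^2/2}q(y)\,\gamma(dy)=\sum_{k\ge0}\langle q_k,\zeta^{\otimes k}\rangle$$
with symmetric tensors $q_k$. We call this series the *transform* of $q$. Hermite orthogonality gives $\|q\|_2^2=\sum_kk!\,\|q_k\|^2$, with Hilbert–Schmidt norms on the right.

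Given the design, $U_j$ has density $1+\vartheta_jPF_j(\langle y,u\rangle)$ with respect to $\gamma$, because $F_j$ is odd. For every design, define
$$H(\zeta)=e^{-\langle\zeta,v\rangle}\prod_j\big(1+\vartheta_jP\,b_j(a_j\langle\zeta,u\rangle)\big)=\sum_{k\ge0}\langle H_k,\zeta^{\otimes k}\rangle.$$
On $\mathcal G$, this is the transform of the conditional density of $S-v$.

Average over all designs, coefficient by coefficient. This is legitimate because $T$ and the Poisson counts have all moments. By the Poisson product formula and (12), the product in $H$ averages to
$$\exp\Big((1-\kappa)\sum_{i>k_0}\frac{\theta_i^2\sqrt\tau}{\Lambda'}\langle\zeta,Pu\rangle\Big)=e^{\langle\zeta,v\rangle}.$$
Consequently,
$$H_0=1,\qquad \mathbb EH_k=0\quad\text{for all }k\ge1.\tag{14}$$

**4) Bound the coefficients independently of dimension.** Fix the design. The mean of $U_j$ is $\vartheta_jb_{j,1}Pu$, of norm at most $\theta$. The density $q$ of the centered vector therefore satisfies
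$$q_0=1,\qquad q_1=0,\qquad \|q\|_2^2\le(1+\theta)^2e^{\theta^2}\le\tfrac32.$$
By Cauchy–Schwarz, for $t\ge0$,
$$\sum_k\|q_k\|t^k\le1+\Big(\frac{e^{t^2}-1-t^2}2\Big)^{1/2}\le e^{t^2/2}.$$
The last inequality follows from $(e^{x/2}-1)^2=\sum_{k\ge2}(1-2^{1-k})x^k/k!$.

The series $H$ is the product of these centered transforms, evaluated at $a_j\zeta$, and a factor $e^{\langle\zeta,w\rangle}$ with $\|w\|\le D$. Symmetrized tensor products are submultiplicative in norm. Hence
$$\|H_k\|\le t^{-k}\exp(Dt+A^2t^2/2)\qquad\text{for all }t>0.$$
Choose first $t=\sqrt k/(A+D/\sqrt k)$ and then $t=\sqrt k$. The bounds $k!\le k^k$ and $k!\le e\sqrt k\,(k/e)^k$ give, respectively,
$$\sqrt{k!}\,\|H_k\|\le e^k\big(A+D/\sqrt k\big)^k,\tag{15}$$
$$\sqrt{k!}\,\|H_k\|\le2k^{1/4}\exp\big(D\sqrt k-(1-A^2)k/2\big).\tag{16}$$

**5) Sum over degrees.** For $1\le k\le r/10$, (13) gives $\|A+D/\sqrt k\|_{2k}\le2$. By (14), (15), and Cauchy–Schwarz,
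$$\sqrt{k!}\,\big\|\mathbb E[H_k\mathbf 1_{\mathcal G}]\big\|=\sqrt{k!}\,\big\|\mathbb E[H_k\mathbf 1_{\mathcal G^c}]\big\|\le\sqrt3\,(2e)^ke^{-r/2}.$$
These terms sum to at most $Ce^{-r/4}$.

For $k>r/10$, we have $D\sqrt k\le\kappa k/4$ on $\mathcal G$. Then (16) bounds the corresponding term by $2k^{1/4}e^{-\kappa k/4}$.

The subprobability density $q^{\mathcal G}$ of $S-v$ on $\mathcal G$ has coefficients $\mathbb E[H_k\mathbf 1_{\mathcal G}]$. It follows that $\|q^{\mathcal G}-1\|_2\le C_\eta e^{-\kappa r/50}$. The total variation error is at most this quantity plus $\mathbb P(\mathcal G^c)$, which is at most $\delta$ by the choice of $r$. All estimates are uniform in $P$. ∎

### B. Simulating a private protocol

*Proof of Theorem IV.1(b).* We simulate the users independently. For user $i$, let $Q=m_i/|m_i|$ and $w_z(x)=|m_i|(1+\theta_i\phi_z(x))$. The report has density $v(z)=Pw_z$ with respect to $Q$.

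**1) Select between two candidates.** Let $g$ be a probability density with respect to a law $Q'$, with oscillation at most one. Draw $z,z'$ independently from $Q'$. Keep $z$ with probability
$$\tfrac12+\tfrac12\big(g(z)-g(z')\big),\tag{17}$$
and otherwise keep $z'$. The selected point has density $1+g-Q'g=g$.

**2) Simulate users with small privacy levels.** Suppose that $2\theta_i/(1-\theta_i)\le s_0$. Draw $z,z'\sim Q$ and a pair $(T_i,F_i)$ from Lemma B.1(ii) as part of the public seed. The query $\psi=w_z-w_{z'}$ satisfies $|\psi|\le2\theta_i/(1-\theta_i)$.

Observe $Y_i=\sqrt{T_i}\,P\psi+G_i$, and keep $z$ with probability $(1+F_i(Y_i))/2$. On average this is (17) with $g=v$, so the selected point has exactly the law of the report. The box budget used is at most $4\theta_i^2T_i/(1-\theta_i)^2$.

**3) Simulate the remaining users.** Here $\theta_i$ is bounded below in terms of $\eta$, and $w_z\in[e^{-1},e]$. For $t\in[0,1]$, put $v_t=1+t(v-1)$. Each $v_t(z)$ is the mean of a query with values in $[e^{-1},e]$.

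Apply Lemma B.1(i) to the functions $s-1$ and $1/s$ on this interval, and multiply two independent decoded observations. This gives an unbiased estimate of $(v(z)-1)/v_t(z)$ that is bounded by some $B_\eta$ and uses a light budget.

Fix an integer $h\ge2B_\eta$. The ratio
$$\frac{v_{t+1/h}(z)}{v_t(z)}=1+\frac{v(z)-1}{h\,v_t(z)}$$
then has an unbiased estimate in $[1/2,3/2]$. Using such estimates in (17) converts two independent draws from $v_tQ$ into one draw from $v_{t+1/h}Q$.

A tournament with $h$ rounds thus converts $2^h$ draws from $Q$ into one draw from $vQ$. To make it nonadaptive, request independent estimates in advance for every candidate and every round. The total budget is light. Since $\theta_i$ is bounded below, it is also $\theta_i^2$ times a light variable.

**4) Bound the total budget.** The simulation is exact and uses a budget at most $\sum_i\theta_i^2V_i$, where the $V_i$ are independent, light, and determined by the seed. In general $\mathbb EV_i\le C_\eta$. When all levels are small, Step 2 gives $\mathbb EV_i\le2\pi(1+\kappa)/(1-\theta)^2$.

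Take $r=\log(e/\delta)$. By (10) and Markov's inequality, with probability at least $1-\delta$ the sum exceeds its mean by at most
$$C_\eta(\sqrt{r\Lambda}+r^{1+\eta})\le\kappa\Lambda+C'_\eta r^{1+\eta}.$$
It is then at most $\tau$. On the remaining seeds, use the zero mechanism. This changes the output law by at most $\delta$ for every $P$. ∎

## Appendix D. Proofs of Sharpness and of the CVaR Bounds

This appendix gives two examples that prove Proposition IV.3, and then derives Corollary V.1.

*Proof of Proposition IV.3.* Fix $0<a<\pi/2$.

**1) The constant in part (a).** Let $P_v=\mathcal N(v,I_d)$, with prior $v\sim\mathcal N(0,\sigma^2I_d)$ and squared-error loss. Put $\tau=d/\sigma^2$.

Every query with $|\phi|\le1$ satisfies $\|\nabla_vP_v\phi\|^2\le2/\pi$. By Lemma A.1, the Fisher information of any protocol has trace at most $2\Lambda/(\pi(1-\theta)^2)$. If $\Lambda\le a\tau+o(d)$, the van Trees inequality [21] bounds its risk below by
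$$\frac{d\sigma^2}{1+2a/(\pi(1-\theta)^2)}-o(d).$$

For the ball mechanism $\Phi(x)=\sqrt\tau\,x/\|x\|$, concentration of $\|X\|$ shows that $P_v\Phi=v/(\sigma\sqrt{1+\sigma^2})$ up to a mean squared error $o(d)$. A linear estimator therefore has risk
$$\frac{d\sigma^2}{1+1/(1+\sigma^2)}+o(d).$$
For small $\theta$ and $\sigma$, this is lower by a fixed multiple of $d\sigma^2$.

Projecting the estimator onto the ball of radius $2\sigma\sqrt d$ costs $o(d)$. A $\delta$-simulation changes the projected estimator's risk by $O(\delta d\sigma^2)$. Fixing a small $\delta$ and letting $d\to\infty$ rules out the leading constant $a$.

**2) The constant in part (b).** Let all $n$ users have parameter $\theta$. For $b$ uniform on $\{\pm1\}^n$, let $P_b$ be the product law on $\{\pm1\}^n$ with means $b_i/2$. If user $i$ reports a sign $Z_i$ with conditional mean $\theta x_i$, then $\mathbb E\langle b,Z\rangle=n\theta/2$.

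Consider any ball mechanism of budget $\tau$. The Walsh expansion of $\Phi$ gives
$$P_b\Phi=\sum_S2^{-|S|}\hat\Phi_S\prod_{i\in S}b_i,\qquad \sum_S\|\hat\Phi_S\|^2\le\tau.$$
Let $\partial_i$ be half the change in $P_b\Phi$ when $b_i$ is flipped. Then
$$\sum_i\mathbb E\|\partial_i\|^2=\sum_S|S|4^{-|S|}\|\hat\Phi_S\|^2\le\tau/4.$$
Even with the other coordinates of $b$ known, a guess $d_i\in\{\pm1\}$ satisfies $\mathbb E[b_id_i]\le\sqrt{2/\pi}\,\mathbb E\|\partial_i\|$. This is the total variation bound for two Gaussian shifts. If $\tau\le an\theta^2$, it follows that
$$\mathbb E\langle b,d\rangle\le\sqrt{2a/\pi}\;n\theta/2.\tag{18}$$
A $\delta$-simulation of $Z$ would have correlation at least $n\theta/2-2\delta n$. Fix $\delta$ small relative to $\theta$ and let $n\to\infty$, so that the additive term in the theorem is negligible. This rules out every leading constant below $\pi/2$.

**3) The factor $\Gamma$.** In the last example, take $a=3/2$ and the loss $e^{-t\langle b,d\rangle}$ with $t=(1-\sqrt{3/\pi})\theta/2$. Hoeffding's lemma bounds the private risk above by $\exp(-nt\theta/2+nt^2/2)$. Jensen's inequality and (18) bound the Gaussian risk at budget $3\Lambda/2$ below by $\exp(-\sqrt{3/\pi}\,nt\theta/2)$. The ratio of the Gaussian risk to the private risk is at least $e^{nt^2/2}$, which is unbounded in $n$ for fixed $\theta$ and $\eta\le1/2$. ∎

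*Proof of Corollary V.1.* The infimum over $s$ in (1) commutes with the infima over experiments and decision rules. For (i), apply (3) to the loss $(\ell-s)_+$ and absorb $\Gamma^{\pm1}$ into $1-\alpha$.

For (ii), a $\delta$-simulation changes each hinge expectation by at most $\delta\ell_{\max}$. Apply both parts of Theorem IV.1 with $\delta=\exp(1-(\Lambda/C_\eta)^{1/(1+\eta)})$, enlarging $C_\eta$ as needed. If this $\delta$ is at least one, the claim is trivial. ∎
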